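# Intermittent Cointegration in Time-Varying Vector Error-Correction Models: Representation, Dating and Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-varying vector error-correction model whose adjustment coefficients share a common intensity $\lambda(\tau)\ge0$, which may be weak and may vanish on an unknown set of dates. The cointegration matrix is constant, the other coefficients are Lipschitz and satisfy stability conditions, the errors are independent and sub-Gaussian, and $\lambda$ has known Hölder smoothness $s\in[1,2]$. We prove a Granger Representation Theorem whose limit process jumps when error correction resumes. An eigenvalue rule then dates the episodes of cointegration down to intensities of order $\rho=(\log T/T)^{s/(s+1)}$, and this order is optimal. Our main result is a closed-form estimator of the cointegration matrix that is asymptotically equivalent to the oracle estimator which knows every other coefficient. It requires that $\lambda$ be comparable to its upper bound $a_T$ on a fixed fraction of the sample, and that $a_T/\rho\to\infty$. This threshold is sharp up to the logarithm: if $T^{-1}\ll a_T\ll T^{-s/(s+1)}$, every estimator falls behind the oracle, in the worst case, by a factor that is unbounded as the fraction shrinks.

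**Keywords:** Adaptive Estimation, Granger Representation Theorem, Intermittent Cointegration, Minimax Lower Bounds, Weak Error Correction

## 1 Introduction

Vector error-correction models (VECM) are the standard tool for confronting a long-run economic theory with data (Johansen, 1995). Many theories, however, seem to hold only part of the time. One then wants to know when the theory holds, and how well its long-run coefficients can be estimated without knowing those dates.

One line of research treats the changes as abrupt. Hansen (2003) allows the rank to change at known dates. Kim (2003) and Kvist and Vera-Valdés (2026) test for cointegration on part of the sample. Bayesian treatments include Bracegirdle and Barber (2012) and Chua and Tsiaplias (2018). Another line allows smooth change but keeps the rank fixed (Bierens and Martins, 2010; Liao and Wang, 2026). For an observed scalar autoregression, Andrews and Li (2024) allow smooth transitions between stationary and unit-root behaviour and construct pointwise confidence intervals.

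The closest work is Gao, Peng and Yan (2023), henceforth GPY. They combine a constant cointegration matrix $\beta$ with smoothly varying adjustment coefficients $\alpha(\tau)$, and one of their aims is to examine whether theories hold periodically. In U.S. interest rates they find significantly positive adjustment only in the 1980s and in recent years. Their theory, however, requires $\alpha(\tau)$ to have full rank at every date, so it excludes any period without error correction.

To cover such periods, we consider
$$\Delta y_t=\alpha(\tau_t)\beta^\top y_{t-1}+\sum_{j=1}^{p-1}\Gamma_j(\tau_t)\Delta y_{t-j}+u_t,\qquad \alpha(\tau)=\lambda(\tau)A(\tau),\qquad u_t=\omega(\tau_t)\varepsilon_t, \tag{1.1}$$
for $1\le t\le T$, where $\tau_t=t/T$ and $y_t\in\mathbb R^d$. The matrices $A(\tau)$ and $\beta=(I_r,\beta^{*\top})^\top$ are $d\times r$ with $1\le r<d$. The scalar $\lambda(\tau)\in[0,1]$ is the intensity of error correction. It may depend on $T$, and its zero set is unrestricted. The model of GPY is the case $\lambda\equiv1$.

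The difficulty is that the unknown coefficient determines the persistence of its own regressor. The equilibrium error $\beta^\top y_t$ is locally stationary at some dates, mildly integrated at others, and integrated where $\lambda=0$. When error correction resumes, it collapses from order $\sqrt T$. No stationary approximation holds across the sample, and the equilibrium error cannot be inspected because $\beta$ is unknown.

Under Assumption 1 below, our contributions are as follows.

1. We prove a Granger Representation Theorem for (1.1). The permanent effect of a shock that arrives while error correction is off depends on the coefficients at the later date when it resumes.
2. We give a real-time rule that, with probability tending to one, flags no date without error correction. After an initial window, it flags every date at which $\lambda$ exceeds a constant multiple of $(\log T/T)^{s/(s+1)}$. No rule improves on this order.
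3. We estimate $\beta$ as accurately, to first order, as if the episodes and all other coefficients were known. This holds whenever $\lambda$ is of its maximal order on a fixed fraction of the sample and that order exceeds $(\log T/T)^{s/(s+1)}$.
4. We show that the exponent $s/(s+1)$ in the last result cannot be improved. We also show that with an unrestricted rank-deficient $\alpha(\tau)$, even $T$-consistency can be impossible.

Section 2 presents the methods and results, and Section 3 concludes. All proofs are in Appendix A. The paper is theoretical and reports no numerical work.

Throughout, $|\cdot|$ is the Euclidean or spectral norm, $|\cdot|_F$ is the Frobenius norm, and $\|\xi\|_q=(\mathrm E|\xi|^q)^{1/q}$. A dot denotes a derivative in $\tau$. A date subscript on a coefficient means evaluation at that date, as in $\lambda_t=\lambda(\tau_t)$. A square matrix is called stable if its spectral radius is below one. The positive constants $c$ and $M$ may change from line to line.

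## 2 The Methodology and Asymptotics

Section 2.1 gives the representation, and Section 2.2 dates the episodes. Section 2.3 estimates $\beta$, and Section 2.4 shows when the oracle cannot be matched.

### 2.1 Representation of $\{y_t\}$

We take $p\ge2$ to be a known upper bound on the lag length. Let $\Pi=\alpha\beta^\top$, $\Gamma=[\Gamma_1,\dots,\Gamma_{p-1}]$ and $\Psi=I_d-\sum_j\Gamma_j$. Define
$$z_t=\beta^\top y_t,\quad \Delta x_t=(\Delta y_t^\top,\dots,\Delta y_{t-p+2}^\top)^\top,\quad w_t=(z_t^\top,\Delta x_t^\top)^\top,\quad h_t=(y_t^\top,\Delta x_t^\top)^\top.$$
Let $G$ be the companion matrix of $\Gamma$, and let $\iota=(I_d,0)^\top$. Then $w_t=F_tw_{t-1}+\Upsilon u_t$, where
$$F=\begin{bmatrix}I_r+\lambda\beta^\top A&\beta^\top\Gamma\\ \lambda\iota A&G\end{bmatrix},\qquad \Upsilon=\begin{bmatrix}\beta^\top\\ \iota\end{bmatrix}.$$

**Assumption 1.** Let $s\in[1,2]$ and $L\ge1$.

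1. For all $\tau\in[0,1]$, the point $(\lambda(\tau),A(\tau),\Gamma(\tau),\beta)$ lies in a compact set $\mathcal P$. At each point of $\mathcal P$, one of the following holds:
   - (a) $0<\lambda\le1$ and $F$ is stable;
   - (b) $\lambda=0$, $G$ is stable, and all eigenvalues of $\beta^\top\Psi^{-1}A$ have negative real parts.
2. The functions $A$, $\Gamma$ and $\omega$ are $L$-Lipschitz, $|\omega|\le L$, and $\Omega=\omega\omega^\top\ge I_d/L$. The intensity is the restriction of an $L$-Lipschitz function $\lambda:\mathbb R\to[0,1]$. If $s>1$, it is differentiable with $|\dot\lambda(\tau)-\dot\lambda(v)|\le L|\tau-v|^{s-1}$.
3. The $\varepsilon_t$ are independent with mean zero and covariance $I_d$, and $\mathrm E\exp(v^\top\varepsilon_t)\le\exp(L|v|^2)$ for all $v$. The initial value is nonrandom with $|h_0|\le L$.

Assumption 1.1(a) is the usual I(1) condition on the frozen system, and (b) is its limiting form as the intensity fades. For $r=1$ and $\Gamma=0$, both hold if $-2<\beta^\top A<0$. Assumption 1.2 places no restriction on the number of episodes. Compared with GPY, we ask for less smoothness (they use three derivatives) but lighter tails (they use finitely many moments).

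Let $\Theta$ be the class of models satisfying Assumption 1 for fixed $(d,r,p,s,L,\mathcal P)$. All constants depend only on these quantities. For the lower bounds, we enlarge $\mathcal P$ if necessary so that it contains the *reference systems* $\Gamma=0$, $A=-(I_r,0)^\top$, $|\beta^*|\le1$, $\lambda\in[0,1]$. These satisfy Assumption 1.1.

Define the $d\times d$ matrix $C(\tau)$ and the $d\times r$ matrix $D(\tau)$ by
$$CA=0,\qquad C\Psi+D\beta^\top=I_d. \tag{2.1}$$
The solution is unique, and $C=\beta_\perp(A_\perp^\top\Psi\beta_\perp)^{-1}A_\perp^\top$ is the familiar long-run impact matrix.

**Theorem 2.1.** *Let Assumption 1 hold.*

1. *We have $y_t=X_t+D_tz_t+R_t$ with $\max_t\|R_t\|_2\le M$, where*
$$X_t=\sum_{j=1}^tC_ju_j-\sum_{j=0}^{t-1}(D_{j+1}-D_j)z_j .$$
2. *Suppose the coefficients do not depend on $T$. Let $B=\int_0^\cdot\omega\,dW$ for a standard Brownian motion $W$, and let $g(\tau)=\sup(\{v\in[0,\tau]:\lambda(v)>0\}\cup\{0\})$. Then the finite-dimensional distributions of $T^{-1/2}y_{\lfloor T\tau\rfloor}$ converge to those of*
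$$Y(\tau)=\int_0^\tau C\,dB+D(\tau)Z(\tau)-\int_0^\tau\dot D(v)Z(v)\,dv,\qquad Z(\tau)=\int_{g(\tau)}^\tau\beta^\top\Psi^{-1}dB,$$
*where $Z(\tau)=0$ if $g(\tau)=\tau$.*

If $\lambda>0$ everywhere, then $Z=0$ and we recover the limit in Lemma 2.1 of GPY. Now let $[\tau_0,\tau_1]$ be a maximal interval on which $\lambda=0$, with $\tau_0<\tau_1<1$. Just after $\tau_1$, the process $Y$ jumps by $-D(\tau_1)Z(\tau_1)$, however smooth the coefficients are. By (2.1), a shock at $v\in(\tau_0,\tau_1)$ has effect $\Psi^{-1}(v)$ until $\tau_1$, and effect $(I_d-D(\tau_1)\beta^\top)\Psi^{-1}(v)$ afterwards.

### 2.2 Dating the Episodes

Set
$$\rho=(\log T/T)^{s/(s+1)},\qquad n=\lceil T\rho^{1/s}\rceil,\qquad J_t=\{t-n+1,\dots,t\}.$$
For $2n\le t\le T$ and a tuning constant $K$, let
$$\widehat r_t=\text{the number of eigenvalues of }\ \frac1n\sum_{i\in J_t}y_{i-1}y_{i-1}^\top\ \text{ not exceeding }\frac1{K\rho}. \tag{2.2}$$
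This is a local use of eigenanalysis, in the spirit of Zhang, Robinson and Yao (2019). It needs no knowledge of $\beta$, $r$ or $p$.

Let $[\widehat\Pi_t,\widehat\Gamma_t]$ be the least squares coefficients from regressing $\Delta y_i$ on $h_{i-1}$ over $i\in J_t$. Let $\widehat\Omega_t$ be the average outer product of the residuals.

**Theorem 2.2.** *Let Assumption 1 hold. There is a constant $K_0$ such that, for $K\ge K_0$, statements 1 and 2 hold simultaneously for all $2n\le t\le T$ with probability at least $1-M/T$.*

1. *We have $\widehat r_t\le r$. Moreover, $\widehat r_t=0$ if $\lambda_t<cK\rho$, and $\widehat r_t=r$ if $\lambda_t\ge MK\rho$.*
2. *If $\widehat r_t\ge1$, then $|\widehat\Pi_t-\Pi_t|\le M\sqrt{\lambda_t\rho}$, and hence $|\widehat\Pi_t-\Pi_t|\le MK^{-1/2}|\Pi_t|$.*

*Conversely, there is $c_1>0$ for which the following holds.*

3. *For all large $T$ and any statistics $\widetilde r_t$, there is a model in $\Theta$ under which, with probability at least $1/2$, some date $t\ge2n$ has either $\lambda_t=0$ and $\widetilde r_t\ne0$, or $\lambda_t\ge c_1\rho$ and $\widetilde r_t=0$.*

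For $s=2$ the resolution is $(\log T/T)^{2/3}$. This is finer than the best uniform rate, $(\log T/T)^{2/5}$, in Theorem 2.1 of GPY. The reason is that weaker error correction produces a larger, and therefore more informative, equilibrium error. Patschkowski and Rohde (2016) find an analogous gain when estimating a density where it is small. Taking $K=\log\log T$ avoids the unknown constant $K_0$ for large $T$.

### 2.3 Estimation of the Cointegration Matrix

Let $y_t^{(1)}$ contain the first $r$ entries of $y_t$, and $y_t^{(2)}$ the rest. Our benchmark is the oracle estimator $\widehat\beta^*_o$, which is generalized least squares with $\alpha(\cdot)$, $\Gamma(\cdot)$ and $\Omega(\cdot)$ known. It satisfies
$$\operatorname{vec}(\widehat\beta_o^{*\top}-\beta^{*\top})=\mathcal I_T^{-1}\sum_{t=1}^T\big(y^{(2)}_{t-1}\otimes\alpha_t^\top\Omega_t^{-1}\big)u_t,\qquad \mathcal I_T=\sum_{t=1}^Ty^{(2)}_{t-1}y^{(2)\top}_{t-1}\otimes\alpha_t^\top\Omega_t^{-1}\alpha_t .$$
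With Gaussian errors, it is the maximum likelihood estimator when $\beta^*$ is the only unknown.

For the feasible estimator, divide the sample into blocks $\mathcal B_k=J_{kn}$ and let $t_k=(k-2)n$. Keep block $k$, for $4\le k\le T/n$, if $\widehat r_{t_k}\ge1$. Let $\widehat\alpha_k$ be the first $r$ columns of $\widehat\Pi_{t_k}$, and define the instrument
$$Q_k=y^{(2)}_{t_k}\otimes\widehat\alpha_k^\top\widehat\Omega_{t_k}^{-1}.$$
With sums over the kept blocks, set
$$\operatorname{vec}(\widehat\beta^{*\top})=\Big(\sum_k\sum_{t\in\mathcal B_k}Q_k\big(y_{t-1}^{(2)\top}\otimes\widehat\alpha_k\big)\Big)^{-1}\sum_k\sum_{t\in\mathcal B_k}Q_k\big(\Delta y_t-\widehat\alpha_ky^{(1)}_{t-1}-\widehat\Gamma_{t_k}\Delta x_{t-1}\big), \tag{2.3}$$
$$\widehat{\mathcal I}_T=n\sum_ky^{(2)}_{t_k}y^{(2)\top}_{t_k}\otimes\widehat\alpha_k^\top\widehat\Omega_{t_k}^{-1}\widehat\alpha_k .$$
The estimator is defined arbitrarily if an inverse does not exist.

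No preliminary estimate of $\beta$ is needed. Estimating nuisance parameters from separate data is a classical device (Bickel, 1982). Here the gap of one block lets the equilibrium error forget the data that produced $\widehat\alpha_k$.

For $a\in(0,1]$ and $\eta>0$, let $\Theta(a,\eta)$ consist of the models in $\Theta$ with
$$\sup_{\tau\in[0,1]}\lambda(\tau)\le a,\qquad \int_0^1\lambda^2(\tau)\,d\tau\ge\eta a^2 .$$

**Theorem 2.3.** *Fix $\eta>0$, and suppose $K\to\infty$ and $a_T/(K\rho)\to\infty$. Along every sequence of models in $\Theta(a_T,\eta)$:*

1. *$\Pr(\max_t\widehat r_t=r)\to1$, so $r$ need not be known;*
2. *$(Ta_T)^{-2}\mathcal I_T$ and its inverse are $O_P(1)$, and $Ta_T(\widehat\beta^*-\widehat\beta^*_o)\to_P0$;*
3. *both $\mathcal I_T^{1/2}\operatorname{vec}(\widehat\beta^{*\top}-\beta^{*\top})$ and $\widehat{\mathcal I}_T^{1/2}\operatorname{vec}(\widehat\beta^{*\top}-\beta^{*\top})$ converge in distribution to $N(0,I_{(d-r)r})$.*

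Wald tests of linear restrictions on $\beta^*$ therefore have $\chi^2$ limits, uniformly over $\Theta(a_T,\eta)$. Since $K$ may diverge arbitrarily slowly, a suitable $K$ exists whenever $a_T/\rho\to\infty$.

Any fixed intensity that is not identically zero on $[0,1]$ is covered, with $a_T=1$ and rate $T$. For $\lambda\equiv1$, this gives the standardized limit in Theorem 2.2 of GPY, for a different estimator and with merely Lipschitz coefficients. The theorem also allows the intensity to vanish asymptotically and the number of episodes to grow as a power of $T$.

### 2.4 On the Limits of Efficient Estimation

The next result shows that the requirement $a_T/\rho\to\infty$ is sharp up to its logarithmic factor.

**Theorem 2.4.** *Suppose $Ta_T\to\infty$ and $T^{s/(s+1)}a_T\to0$. There is $c>0$, not depending on $\eta$, such that for every $\eta\in(0,1/13)$,*
$$\liminf_{T\to\infty}\ \inf_{\widetilde\beta^*}\ \sup_{\Theta(a_T,\eta)}\Pr\Big(\big|\mathcal I_T^{1/2}\operatorname{vec}(\widetilde\beta^{*\top}-\beta^{*\top})\big|\ge c\,\eta^{-1/2}\Big)\ge\frac14,$$
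*where the infimum is over all estimators.*

Above the threshold, the same probability for $\widehat\beta^*$ tends to $\Pr(\chi^2_{(d-r)r}\ge c^2/\eta)$, which vanishes as $\eta\to0$. Below it, an episode can end before error correction has had a visible effect. The oracle then knows which observations to use, and the data do not reveal this.

Some structure on how $\alpha(\tau)$ loses rank is also necessary. Take $d=3$, $r=2$, $y_0=0$, $|\beta^*|\le1$ and standard Gaussian errors, and consider
$$\Delta y_t=\alpha(\tau_t)\beta^\top y_{t-1}+\varepsilon_t,\qquad \alpha(\tau)=-(1,0,0)^\top(1,f(\tau)). \tag{2.4}$$
Here $f(\tau)-\tau$ and its first three derivatives are bounded in absolute value by $1/2$. Every frozen system is cointegrated with rank one. Since $f$ is not constant, the path $\Pi(\cdot)$ determines $\beta$.

**Proposition 2.1.** *In the class (2.4), the oracle estimator is uniformly $T$-consistent. However, for every $m>0$,*
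$$\liminf_{T\to\infty}\ \inf_{\widetilde\beta^*}\ \sup_{f,\beta^*}\Pr\big(T|\widetilde\beta^*-\beta^*|\ge m\big)\ge\frac12 .$$

## 3 Conclusions

Under Assumption 1, a single scale, $T^{-s/(s+1)}$ up to a logarithm, governs intermittent cointegration. Above it, the episodes can be dated. If they also fill a fixed fraction of the sample at comparable strength, not knowing them costs nothing to first order in estimating $\beta$. Below it, neither conclusion holds uniformly.

We have assumed a common intensity, $d-r$ exact unit roots, no deterministic terms, a known $s\in[1,2]$ and independent sub-Gaussian errors. We have not closed the logarithmic gap between Theorems 2.3 and 2.4. The model in which each column of $\beta$ has its own intensity is also left open.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

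Andrews, D. W. K. and Li, M. (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, 10, 647–671.

Bierens, H. J. and Martins, L. F. (2010). Time-varying cointegration. *Econometric Theory*, 26, 1453–1490.

Bracegirdle, C. and Barber, D. (2012). Bayesian conditional cointegration. *International Conference on Machine Learning*.

Chua, C. L. and Tsiaplias, S. (2018). A Bayesian approach to modeling time-varying cointegration and cointegrating rank. *Journal of Business & Economic Statistics*, 36, 267–277.

Gao, J., Peng, B. and Yan, Y. (2023). Time-varying vector error-correction models: Estimation and inference. arXiv:2305.17829.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 203–210.

Hansen, P. R. (2003). Structural changes in the cointegrated vector autoregressive model. *Journal of Econometrics*, 114, 261–295.

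Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, no. 52.

Johansen, S. (1995). *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Kim, J.-Y. (2003). Inference on segmented cointegration. *Econometric Theory*, 19, 620–639.

Kokotović, P., Khalil, H. K. and O'Reilly, J. (1986). *Singular Perturbation Methods in Control*. Academic Press.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Annals of Probability*, 19, 1035–1070.

Kvist, O. and Vera-Valdés, J. E. (2026). Cointegration by parts: Locating cointegration in time. arXiv:2609.10020.

Liao, H. and Wang, X. (2026). Testing for smooth structural change in cointegrated systems. arXiv:2608.03773.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Annals of Statistics*, 44, 255–287.

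Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. *Journal of the American Statistical Association*, 114, 916–927.

## Appendix A

Appendix A.1 collects notation and cited results, and Appendix A.2 states four lemmas. Appendix A.3 proves the main results, and Appendix A.4 proves the lemmas. Assumption 1 is in force, except in the proof of Proposition 2.1, and $T$ is large.

### A.1 Extra Notation and Cited Results

Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$. By the definitions of $n$ and $\rho$,
$$\log T\le n\rho\le2\log T,\qquad n/T\le2\rho^{1/s}\le2\sqrt\rho .$$
For $j\le t$, let $\Phi_{t,j}=F_t\cdots F_{j+1}$, with row blocks $\Phi^z_{t,j}$ and $\Phi^x_{t,j}$ corresponding to $z$ and $\Delta x$. With the constant $c_0$ of Lemma A.2, let
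$$\varphi_{t,j}=\exp\Big(-c_0\sum_{i=j+1}^t\lambda_i\Big),\qquad \bar\varphi_t=\sum_{j=0}^t\varphi_{t,j}+\sum_{i=t}^T\varphi_{i,t}.$$
Let $H$ be the block row whose $l$th block is $\sum_{j\ge l}\Gamma_j$. Then (1.1) can be written as
$$\Psi_t\Delta y_t=\lambda_tA_tz_{t-1}+u_t-H_t(\Delta x_t-\Delta x_{t-1}). \tag{A.1}$$
Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/3,2/3]$.

We use the following published results.

**(E1)** (Hsu, Kakade and Zhang, 2012.) If $\mathrm E\exp(v^\top\xi)\le\exp(L|v|^2)$ for all $v$, then for every matrix $\mathcal A$ and $l>0$,
$$\Pr\big(|\mathcal A\xi|^2>2L(2|\mathcal A|_F^2+3|\mathcal A|^2l)\big)\le e^{-l}.$$

**(E2)** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1.) Let $g_i$ be predictable vectors, and let $\xi_i$ be adapted scalars with $\mathrm E(e^{v\xi_i}\mid\mathcal F_{i-1})\le e^{\sigma^2v^2/2}$ for all $v$. Put $V=I+\sum g_ig_i^\top$. With probability at least $1-\delta$,
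$$\Big|V^{-1/2}\sum g_i\xi_i\Big|^2\le\sigma^2\log(\det V/\delta^2).$$

**(E3)** (Kurtz and Protter, 1991, Theorem 2.2.) Let $N_T$ be martingales on $[0,1]$ with $\sup_T\|N_T(1)\|_2<\infty$, and let $\mathcal X_T$ be adapted càdlàg processes. If $(\mathcal X_T,N_T)\Rightarrow(\mathcal X,N)$, then jointly $\int\mathcal X_T(\tau-)\otimes dN_T\Rightarrow\int\mathcal X\otimes dN$.

### A.2 Preliminary Lemmas

**Lemma A.1.**

1. *If $|i-t|\le2n$, then $\lambda_i\le M(\lambda_t+\rho)$. If also $\lambda_t\ge\rho$, then $|\lambda_i-\lambda_t|+|\alpha_i-\alpha_t|\le M\sqrt{\lambda_t\rho}$.*
2. *We have $\lambda_t^2\bar\varphi_t\le M$. If $\lambda_t\ge\rho$, then $\bar\varphi_t\le MT^{1-c}$.*

**Lemma A.2.** *For some $c_0>0$ and all $j\le t$,*
$$|\Phi_{t,j}|\le M\varphi_{t,j},\qquad |\Phi^x_{t,j}|\le Me^{-c(t-j)}+M(\lambda_t+1/T)\varphi_{t,j}.$$
*Consequently, $\mathrm E|w_t|^2\le M\sum_{j=0}^t\varphi_{t,j}$ and $\mathrm E|\Delta x_t|^2\le M$.*

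**Lemma A.3.** *With probability at least $1-M/T$, we have $\max_t|h_t|\le T^2$, and the following hold for all $t\ge2n$.*

1. *For all $v_1$ and $v_2$,*
$$\sum_{i\in J_t}(v_1^\top y_{i-1}+v_2^\top\Delta x_{i-1})^2\ge cn\Big(\frac{|v_1|^2}{\lambda_t+\rho}+|v_2|^2\Big).$$
2. *If $\beta^\top v_1=0$, then $\sum_{i\in J_t}(v_1^\top y_{i-1})^2\ge cn|v_1|^2/\rho$.*

**Lemma A.4.** *There is a constant $M_0$ with the following properties. Call a date $t\ge2n$ strong if $\ell=\lambda_t\ge M_0\rho$, and put $\Lambda_t=\operatorname{diag}(\sqrt\ell I_r,I_{d(p-1)})$. For a strong date and $t-2n\le j\le i\le\min(t+2n,T)$,*
$$|\Phi_{i,j}|\le Me^{-c\ell(i-j)},\qquad |\Lambda_t\Phi_{i,j}|\le f_\ell(i-j), \tag{A.2}$$
*where $\sum_{l\ge0}f_\ell^2(l)\le M$ and $\sum_{l\ge0}f_\ell(l)\le M/\sqrt\ell$. With probability at least $1-M/T$, all strong dates satisfy*

1. *$\sum_{i\in J_t}|\Lambda_tw_{i-1}|^2\le Mn$;*
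2. *$|\widehat\Pi_t-\Pi_t|^2/\lambda_t+|\widehat\Gamma_t-\Gamma(\tau_t)|^2+|\widehat\Omega_t-\Omega_t|^2\le M\rho$.*

### A.3 Proofs of the Main Results

**Proof of Theorem 2.1.**

(1). Equation (2.1) says that $[C,D]$ is the first block row of the inverse of
$$\begin{bmatrix}\Psi&A\\ \beta^\top&0\end{bmatrix}.$$
This matrix is invertible on $\mathcal P$. For $\lambda=0$, this follows from the invertibility of $\Psi$ and $\beta^\top\Psi^{-1}A$. For $\lambda>0$, a nonzero null vector $(v,v')$ would give the fixed point $z=-v'/\lambda$, $\Delta x=(v,\dots,v)$ of the stable matrix $F$. By compactness, $C$ and $D$ are bounded and Lipschitz in $\tau$, and $A^\top A\ge cI_r$.

By (2.1) and (A.1),
$$\Delta y_t=C_tu_t+D_t\Delta z_t-C_tH_t(\Delta x_t-\Delta x_{t-1}).$$
Sum over dates and apply summation by parts to the last two terms. This gives the representation, with
$$|R_t|\le M\Big(1+|\Delta x_t|+T^{-1}\sum_{j<t}|\Delta x_j|\Big).$$
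Lemma A.2 gives $\|R_t\|_2\le M$.

(2). By the functional central limit theorem and Skorokhod's representation, we may assume that $T^{-1/2}\sum_{j\le T\tau}u_j\to B(\tau)$ uniformly, almost surely. By summation by parts, sums with Lipschitz weights then converge to the corresponding integrals.

Fix $\tau$ and write $g=g(\tau)$. If $g>0$, then $\int_{g-\delta}^g\lambda>0$ for every $\delta\in(0,g)$. Lemma A.2 therefore gives $\mathrm E|z_{\lfloor Tg\rfloor}|^2=o(T)$, which is also true if $g=0$.

If $g<\tau$, then $\lambda=0$ on $[g,\tau]$, and there (A.1) gives
$$\Delta z_t=\beta^\top\Psi_t^{-1}u_t-\beta^\top\Psi_t^{-1}H_t(\Delta x_t-\Delta x_{t-1}).$$
The second term sums to $O(1)$ in $L^2$, as in part (1). Hence $T^{-1/2}z_{\lfloor T\tau\rfloor}\to Z(\tau)$ in probability, and in $L^1$ because the second moments are uniformly bounded.

Finally,
$$\sum_{j<t}(D_{j+1}-D_j)z_j=\int_0^{t/T}\dot D(v)z_{\lfloor Tv\rfloor}\,dv .$$
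Dominated convergence and part (1) give $T^{-1/2}y_{\lfloor T\tau\rfloor}\to_PY(\tau)$ for each $\tau$. ∎

**Proof of Theorem 2.2.**

(1)–(2). Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues in (2.2), and work on the events of Lemmas A.3 and A.4. Apply the min–max principle to $\mathbb R^d$, to $\ker\beta^\top$ and to the column space of $\beta$. This gives
$$\mu_1\ge\frac c{\lambda_t+\rho},\qquad \mu_{r+1}\ge\frac c\rho,\qquad \mu_r\le\frac M{\lambda_t}\ \text{ at strong dates}.$$
Statement 1 follows for $K_0$ large. In particular, $\widehat r_t\ge1$ implies $\lambda_t\ge cK\rho\ge M_0\rho$. Statement 2 then follows from Lemma A.4(2) and $|\Pi_t|\ge c\lambda_t$.

(3). Use the reference system with $\beta^*=0$, $\omega=I_d$, $h_0=0$ and Gaussian errors. Then $z_t=(1-\lambda_t)z_{t-1}+\varepsilon^{(1)}_t$.

Put $a=c_1\rho$ and $\psi_k(\tau)=\psi(T\tau/n-k+1)$. Let $\mathcal E$ be the set of even $k$ with $4\le k\le T/n$, so that $|\mathcal E|\ge T^{1/4}$. Define
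$$\lambda^0=a\Big(1-\sum_{k\in\mathcal E}\psi_k\Big),\qquad \lambda^k=\lambda^0+a\psi_k\quad(k\in\mathcal E),$$
with corresponding laws $P_0$ and $P_k$. Since $a(T/n)^s\le c_1$, these models lie in $\Theta$ for small $c_1$.

Under $\lambda^k$, the intensity equals $a$ on block $k$ and on every odd block. So for $t\in\mathcal B_k$, it equals $a$ on at least half of any stretch of dates ending at $t-1$. Hence $\mathrm E_k|z_{t-1}|^2\le r/a$, and
$$\mathrm{KL}(P_k\|P_0)\le\frac{a^2}2\sum_{t\in\mathcal B_k}\mathrm E_k|z_{t-1}|^2\le\frac{ran}2\le rc_1\log T .$$
A rule that makes no error under $P_k$ identifies $k$, as the only block in $\mathcal E$ whose middle date is flagged. By Fano's inequality, its average error probability is at least
$$1-\frac{rc_1\log T+\log2}{\log|\mathcal E|}.$$
This exceeds $1/2$ for small $c_1$ and large $T$. ∎

**Proof of Theorem 2.3.** Write $a=a_T$. The set where $\lambda\ge a\sqrt{\eta/2}$ has measure at least $\eta/2$. So some $t\ge2n$ has $\lambda_t\ge MK\rho$, and statement 1 follows from Theorem 2.2.

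Let $\ell_k=\lambda_{t_k}$. Let $\chi_k$ be the indicator of the $\mathcal F_{t_k}$-event on which $\widehat r_{t_k}\ge1$, $\ell_k\ge cK\rho$, $|h_{t_k}|\le T^2$, and the bound of Lemma A.4(2) holds at $t_k$. With probability tending to one, $\chi_k=1$ exactly for the kept blocks, and these include all blocks with $\ell_k\ge MK\rho$. We may therefore set $Q_k=0$ and $\widehat\alpha_k=0$ when $\chi_k=0$, and sum over all $k$.

If $\chi_k=1$ and $t\in\mathcal B_k$, then Lemma A.1(1) and $\rho\le M\ell_k/K$ give
$$|\widehat\alpha_k-\alpha_t|\le M\ell_k/\sqrt K,\qquad |\widehat\Gamma_{t_k}-\Gamma(\tau_t)|+|\widehat\Omega_{t_k}-\Omega_t|\le M\sqrt{\ell_k/K}. \tag{A.3}$$
Let $\mathcal H_T$ be the matrix inverted in (2.3), and let $\Xi_t=[\alpha_t-\widehat\alpha_k,\ \Gamma(\tau_t)-\widehat\Gamma_{t_k}]$ for $t\in\mathcal B_k$. Substituting (1.1) into (2.3) gives
$$\operatorname{vec}(\widehat\beta^{*\top}-\beta^{*\top})=\mathcal H_T^{-1}\sum_k\sum_{t\in\mathcal B_k}Q_k(u_t+\Xi_tw_{t-1}). \tag{A.4}$$
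Theorem 2.1(1) and Lemmas A.1–A.2 also give
$$\mathrm E|X_t-X_{t'}|^2\le M|t-t'|,\qquad \mathrm E|y_t|^2\le MT,\qquad \mathrm E|y_t-X_t|^2\le MT^{1-c}\ \text{ if }\lambda_t\ge\rho. \tag{A.5}$$

*Step 1: the term in $\Xi_t$ is $o_P(Ta)$.* For $t\in\mathcal B_k$, write
$$w_{t-1}=\Phi_{t-1,t_k}w_{t_k}+\sum_{t_k<j<t}\Phi_{t-1,j}\Upsilon u_j .$$
We have $t-1-t_k\ge n$. So if $\chi_k=1$, (A.2) bounds the first term by $MT^{2-cK}$. Since $K\to\infty$, its total contribution is $o_P(1)$.

The remaining contribution is
$$\sum_k\sum_{j\in\mathcal B_{k-1}\cup\mathcal B_k}Q_k\gamma_{kj}u_j,\qquad \gamma_{kj}=\sum_{t\in\mathcal B_k,\ t>j}\Xi_t\Phi_{t-1,j}\Upsilon .$$
If $\chi_k=1$, then (A.3) gives $|\Xi_t\Lambda_{t_k}^{-1}|\le M\sqrt{\ell_k/K}$, and (A.2) then gives $|\gamma_{kj}|\le M/\sqrt K$. The coefficient $Q_k\gamma_{kj}$ is $\mathcal F_{t_k}$-measurable, and each $u_j$ appears for at most two values of $k$. The sum is therefore a martingale. Since $\mathrm E|Q_k|^2\le MTa^2$, its second moment is at most $MT^2a^2/K$.

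*Step 2: a common approximation.* Let $U_t^\circ=X^{(2)}_{t-1}\otimes\alpha_t^\top$, so that $\sum_t|U_t^\circ|^2=O_P(T^2a^2)$. Let $U_t$ be any one of the four predictable arrays
$$y^{(2)}_{t-1}\otimes\alpha_t^\top,\qquad y^{(2)}_{t-1}\otimes\widehat\alpha_k^\top,\qquad y^{(2)}_{t_k}\otimes\widehat\alpha_k^\top,\qquad Q_k\Omega_t .$$
In the last three, $t\in\mathcal B_k$, and the array is zero at the at most $4n$ dates outside the blocks $4\le k\le T/n$. We claim that
$$\sum_t|U_t-U_t^\circ|^2=o_P(T^2a^2). \tag{A.6}$$

For the first array, use the last bound in (A.5) when $\lambda_{t-1}\ge\rho$, and $|\alpha_t|\le M\rho=o(a)$ otherwise.

For the other arrays, if $\chi_k=1$, then (A.3) gives
$$|U_t-U^\circ_t|\le Ma\big(K^{-1/2}|X_{t-1}|+|y_{t-1}-X_{t-1}|+|y_{t_k}-X_{t-1}|\big).$$
By (A.5), the bracket has second moment $o(T)$, uniformly over blocks with $\ell_k\ge cK\rho$. With probability tending to one, all blocks with $\chi_k=0$ have $\lambda_t\le MK\rho=o(a)$. The dates outside the blocks contribute $O_P(nTa^2)$. This proves (A.6).

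Put
$$\mathcal I^\circ=\sum_tU_t^\circ\Omega_t^{-1}U_t^{\circ\top},\qquad S^\circ=\sum_tU^\circ_t\Omega_t^{-1}u_t .$$
By (A.6) and the Cauchy–Schwarz inequality, each of $\mathcal H_T$, $\widehat{\mathcal I}_T$ and $\mathcal I_T$ equals $\mathcal I^\circ+o_P(T^2a^2)$. By (A.6) and Lenglart's inequality, both $\sum_k\sum_tQ_ku_t$ and the oracle score equal $S^\circ+o_P(Ta)$.

*Step 3: mixed normality.* Define
$$\mathcal X_T(\tau)=T^{-1/2}X^{(2)}_{\lfloor T\tau\rfloor},\qquad N_T(\tau)=\frac1{a\sqrt T}\sum_{t\le T\tau}\alpha_t^\top\Omega_t^{-1}u_t .$$
Up to a bounded nonrandom term, $X_t=\sum_{j\le t}(C_j-\kappa_{t,j})u_j$, where
$$\kappa_{t,j}=\sum_{i=j}^{t-1}(D_{i+1}-D_i)\Phi^z_{i,j}\Upsilon .$$
By Lemmas A.1–A.2, $|\kappa_{t,j}|\le M(t-j)/T$ always, and $|\kappa_{t,j}|\le MT^{-c}$ if $\lambda_j\ge\rho$. Since $C_j\alpha_j=0$, for all $\tau$ and $v$,
$$|\operatorname{Cov}(\mathcal X_T(\tau),N_T(v))|\le\frac1{Ta}\max_t\sum_{j\le t}|\kappa_{t,j}||\alpha_j|\le M(T^{-c}+\rho/a)\to0 .$$

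Both processes are affine in the $\varepsilon_j$, with coefficients of order $T^{-1/2}$. Their increments between dates $t$ and $t'$ have fourth moments at most $M(|t-t'|/T)^2$. Hence they are tight, with continuous limits.

Every subsequence has a further subsequence along which the covariance functions converge and $(\lambda/a)^2$ converges weak-$*$ in $L^\infty[0,1]$ to some $q\ge0$ with $\int q\ge\eta$. Along it, Lindeberg's theorem gives $(\mathcal X_T,N_T)\Rightarrow(\mathcal X,N)$, where the limits are independent centred Gaussian processes. The process $N$ has independent increments, and $V(\tau)=\operatorname{Var}N(\tau)$ is Lipschitz with $\dot V\ge cqI_r$. By (E3),
$$\Big(\frac{S^\circ}{Ta},\ \frac{\mathcal I^\circ}{T^2a^2}\Big)\Rightarrow\Big(\int_0^1\mathcal X\otimes dN,\ \mathcal J\Big),\qquad \mathcal J=\int_0^1\mathcal X\mathcal X^\top\otimes dV .$$
Given $\mathcal X$, the first limit is $N(0,\mathcal J)$.

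*Step 4: $\mathcal J$ is almost surely nonsingular.* Choose points $0<v_1<\dots<v_{d-r}$ in the support of the measure $q(\tau)d\tau$. If $\mathcal J$ is singular, then some nonzero vector is orthogonal to $\mathcal X$ on that support. The square matrix $[\mathcal X(v_1),\dots,\mathcal X(v_{d-r})]$ is then singular. It suffices to show that this matrix has a nondegenerate Gaussian law.

Consider $\sum_ib_i^\top\mathcal X(v_i)$, and let $i$ be the last index with $b_i\ne0$. Take $\beta_\perp=(-\beta^*,I_{d-r})^\top$. By (2.1), the last $d-r$ rows of $C$ satisfy $C^{(2)}\Psi\beta_\perp=I_{d-r}$, so $|b_i^\top C^{(2)}|\ge c|b_i|$.

For small $\delta$ and $\tau_j\in(v_i-\delta,v_i]$, the coefficient of $u_j$ in the corresponding combination of $\mathcal X_T$ thus has norm at least $T^{-1/2}(c-M\delta)|b_i|$. The limiting variance is therefore positive.

Statements 2 and 3 now follow from (A.4) along a further subsequence of every subsequence, and hence along the whole sequence. ∎

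**Proof of Theorem 2.4.** Use the reference systems with $\omega=I_d$, $h_0=0$ and Gaussian errors. Let the $(1,1)$ entry of $\beta^*$ be $b\in[0,1]$, and let the other entries be zero. Then $y_t^{(2)}$ is a Gaussian random walk, whose first entry we denote by $\xi_t$.

*The prior.* Put $a=a_T$, $\pi=13\eta$ and $m=\lceil M_1Ta^{1/s}\rceil$. Then $m\to\infty$, $m/T\to0$ and $am\to0$. Divide the sample into blocks of length $m$, and let $\psi_k(\tau)=\psi(T\tau/m-k+1)$. With independent Bernoulli$(\pi)$ variables $\sigma_k$, set
$$\lambda=\frac a2\Big(\pi+\sum_k\sigma_k\psi_k\Big).$$
For $M_1$ large, Assumption 1.2 holds. Since $\int\psi^2\ge1/3$, the law of large numbers shows that the model lies in $\Theta(a,\eta)$ with prior probability tending to one. Since $\lambda\ge\pi a/2$, we have $\|z_t\|_8\le M(\pi a)^{-1/2}$. Also, $\|\xi_t\|_8\le M\sqrt T$.

*The score of the mixture.* Let $P_b$ be the law of the data after averaging over $\sigma$. Let $\mathcal L_k(i)$ be the conditional density of block $k$, given the earlier data, when $\sigma_k=i$. Then $P_b$ has density
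$$\prod_k\{\pi\mathcal L_k(1)+(1-\pi)\mathcal L_k(0)\}.$$
Its score in $b$ is $\sum_k\bar S_k$, where
$$\bar S_k=\pi_kS_k(1)+(1-\pi_k)S_k(0),\qquad S_k(i)=\partial_b\log\mathcal L_k(i),$$
and $\pi_k$ is the posterior probability that $\sigma_k=1$. Each factor of the product is a conditional density, so the $\bar S_k$ are martingale differences under $P_b$.

Write $\lambda_t(i)$ for the intensity when $\sigma_k=i$. With sums over block $k$,
$$S_k(i)=-\sum_t\lambda_t(i)\xi_{t-1}\varepsilon_{1t}-\sum_t\lambda_t(i)\{\lambda_t(i)-\lambda_t(\sigma_k)\}\xi_{t-1}z_{1,t-1}.$$
The second sum has $L^4$ norm at most $Ma\sqrt{Tm}\sqrt{am/\pi}=o(a\sqrt{Tm})$. For large $T$, therefore,
$$\|S_k(0)\|_2\le M\pi a\sqrt{Tm},\qquad \|S_k(1)\|_4\le Ma\sqrt{Tm}.$$
In the same way,
$$\big\|\log\{\mathcal L_k(1)/\mathcal L_k(0)\}\big\|_1\le M\big(\sqrt{am/\pi}+am/\pi\big)\to0,$$
uniformly in $k$ and $b$. Hence $\|\pi_k\|_4\le2\pi$ for large $T$, and $\|\bar S_k\|_2\le M\pi a\sqrt{Tm}$. By orthogonality, $\|\sum_k\bar S_k\|_2\le M_2\pi aT$, where $M_2$ does not depend on $\pi$.

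*Conclusion.* Integrating the score over $b$ bounds the total variation distance between $P_0$ and $P_\delta$ by $M_2\pi aT\delta$. Take $\delta=1/(4M_2\pi aT)$, which tends to zero. Then every estimator of $b$ errs by at least $\delta/2$, with probability at least $3/8$, under $P_0$ or under $P_\delta$.

The law of $\mathcal I_T$ does not depend on $b$. By the law of large numbers in $\sigma$ and Donsker's theorem,
$$\frac{\mathcal I_T}{T^2a^2}\ge\frac1{4T^2}\sum_{k,t}\sigma_k\psi_k^2(\tau_t)\,y^{(2)}_{t-1}y^{(2)\top}_{t-1}\otimes I_r\ \Rightarrow\ \frac\pi4\int\psi^2\int_0^1WW^\top d\tau\otimes I_r,$$
where $W$ is a standard Brownian motion in $\mathbb R^{d-r}$. So for large $T$, the smallest eigenvalue of $\mathcal I_T$ exceeds $c\pi T^2a^2$ with probability at least $0.9$, where $c$ does not depend on $\pi$.

The standardized error is therefore at least $c\pi^{-1/2}$ with probability at least $3/8-0.1>1/4$. Discarding the draws of $\sigma$ that fall outside $\Theta(a,\eta)$ changes this probability by $o(1)$. ∎

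**Proof of Proposition 2.1.** The series $y_{2t}$ and $y_{3t}$ are random walks. Given $y_3$, the oracle error is normal with precision matrix
$$\sum_ty_{3,t-1}^2(1,f(\tau_t))^\top(1,f(\tau_t)).$$
Along any sequence of functions $f$, a subsequence converges uniformly to a strictly increasing function. After division by $T^2$, the precision matrix then has an almost surely nonsingular limit. This proves the first claim.

For the second claim, take $\beta^*=(b,0)$, so that
$$y_{1t}=-f(\tau_t)y_{2,t-1}-by_{3,t-1}+\varepsilon_{1t}.$$
Use the prior $f(\tau)=\tau+(R/T)\sum_{k=0}^N\xi_k\tau^k$, with independent standard normal $\xi_k$. For fixed $R$ and $N$, this function belongs to the class with probability tending to one.

Compare $b=0$ with $b=2m/T$, conditionally on $(y_2,y_3)$. Shift the vector $\xi$ by $v$ under the second hypothesis and apply the data-processing inequality. The Kullback–Leibler divergence between the two mixtures is then at most
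$$\frac12\min_v\Big\{|v|^2+\frac1{T^2}\sum_t\Big(2my_{3,t-1}+R\sum_kv_k\tau_t^k\,y_{2,t-1}\Big)^2\Big\}.$$
This converges in distribution to
$$\frac12\min_v\Big\{|v|^2+\int_0^1\Big(2mW_3+R\sum_kv_k\tau^kW_2\Big)^2d\tau\Big\},$$
where $W_2$ and $W_3$ are independent Brownian motions.

Since $W_2\ne0$ almost everywhere, polynomial multiples of $W_2$ are dense in $L^2[0,1]$. The last display therefore tends to zero almost surely as $R\to\infty$ and then $N\to\infty$. By Pinsker's inequality and bounded convergence, the limiting total variation distance can be made arbitrarily small. The two-point bound completes the proof. ∎

### A.4 Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** We use the argument of Glaeser (1963). For $s>1$ and all real $v$,
$$0\le\lambda(\tau+v)\le\lambda(\tau)+\dot\lambda(\tau)v+L|v|^s .$$
Take $|v|=\lambda(\tau)^{1/s}$, with sign opposite to that of $\dot\lambda(\tau)$. This gives $|\dot\lambda|\le(1+L)\lambda^{1-1/s}$, which also holds at zeros of $\lambda$ because they are minima. So for every $s\in[1,2]$,
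$$|\lambda(\tau+v)-\lambda(\tau)|\le M\big(\lambda(\tau)^{1-1/s}|v|+|v|^s\big). \tag{A.7}$$

(1). Apply (A.7) with $|v|\le4\rho^{1/s}$. The quantity $\lambda^{1-1/s}\rho^{1/s}$ is at most $\lambda+\rho$, and it is at most $\sqrt{\lambda\rho}$ when $\lambda\ge\rho$, since $s\le2$. For $\alpha$, use in addition $|A_i-A_t|\le M\sqrt\rho$.

(2). We may assume $\lambda_t>0$. By (A.7), $\lambda_i\ge\lambda_t/2$ whenever $|i-t|\le cT\lambda_t^{1/s}$. Hence
$$\bar\varphi_t\le M/\lambda_t+MT\exp\big(-cT\lambda_t^{1+1/s}\big).$$
The two claims follow from $\lambda_t^{1+1/s}\ge\lambda_t^2$ and $T\rho^{1+1/s}=\log T$. ∎

**Proof of Lemma A.2.** We construct a smooth matrix function $P$ of the coefficients such that, on $\mathcal P$,
$$cI\le P\le MI,\qquad F^\top PF\le P-c\lambda I. \tag{A.8}$$
These inequalities are preserved by convex combinations. By compactness and a partition of unity, it suffices to construct $P$ near each point of $\mathcal P$.

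Near a point with $\lambda>0$, take the constant matrix that solves $P-F^\top PF=I$ at that point.

Near a point with $\lambda=0$, we use a composite Lyapunov function, as in singular perturbation theory (Kokotović, Khalil and O'Reilly, 1986). Put $\zeta=z+\beta^\top\Psi^{-1}H\Delta x$ and $N=\beta^\top\Psi^{-1}A$. By (A.1), the map $w\mapsto Fw$ acts as
$$\zeta\mapsto\zeta+\lambda Nz,\qquad \Delta x\mapsto G\Delta x+\lambda\iota Az .$$
By Assumption 1.1(b), there are positive definite $P_1$ and $P_2$ with $P_1N+N^\top P_1=-2I$ and $P_2-G^\top P_2G=2I$ at the given point. Define $w^\top Pw=\zeta^\top P_1\zeta+\Delta x^\top P_2\Delta x$. In a small neighbourhood, one step changes this form by at most
$$-\lambda|\zeta|^2-|\Delta x|^2+M\lambda|\Delta x||w|+M\lambda^2|w|^2\le-\lambda|\zeta|^2-\tfrac12|\Delta x|^2+M\lambda^2|w|^2\le-c\lambda|w|^2 .$$
This proves (A.8).

Since $|P(\tau_t)-P(\tau_{t-1})|\le M/T$, a solution of $w_t=F_tw_{t-1}$ satisfies
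$$w_t^\top P(\tau_t)w_t\le(1-c\lambda_t)(1+M/T)\,w_{t-1}^\top P(\tau_{t-1})w_{t-1}.$$
The bound on $\Phi_{t,j}$ follows, for every sufficiently small $c_0$.

For $\Phi^x_{t,j}$, compactness gives $\bar\lambda\in(0,1]$ such that $G$ is stable at all points of $\mathcal P$ with $\lambda\le\bar\lambda$. If $\lambda_t\ge\bar\lambda/2$, the claim follows from the first bound.

Otherwise, $\lambda_i\le\bar\lambda$ for $t-\delta T\le i\le t$, where $\delta=\bar\lambda/(2L)$. On this stretch, the same Lyapunov argument gives $|G_t\cdots G_{i+1}|\le Me^{-c(t-i)}$. With $j'=\max(j,\lceil t-\delta T\rceil)$,
$$\Phi^x_{t,j}=G_t\cdots G_{j'+1}\Phi^x_{j',j}+\sum_{i=j'+1}^tG_t\cdots G_{i+1}\,\lambda_i\iota A_i\Phi^z_{i-1,j}.$$
The first term is at most $Me^{-c\delta(t-j)}$. In the sum, use $\lambda_i\le\lambda_t+L(t-i)/T$ and $\varphi_{i-1,j}\le e^{c_0(t-i+1)}\varphi_{t,j}$, and take $c_0\le c/2$. This gives the second bound.

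The moment bounds follow from $w_t=\Phi_{t,0}w_0+\sum_{j\le t}\Phi_{t,j}\Upsilon u_j$ and Lemma A.1(2). ∎

**Proof of Lemma A.3.** Lemma A.2 gives $\mathrm E|h_t|^2\le MT^2$, so the bound on $\max_t|h_t|$ follows from Markov's inequality. For the rest, we combine a steering argument with the small-ball method of Simchowitz et al. (2018).

Let $\nu\in(0,1]$ be a constant chosen below. Take $m=\max(p,\lfloor\nu/(\lambda_t+\rho)\rfloor)$ for part (1). For part (2), take $m=\lfloor\nu/\rho\rfloor$ and $v_2=0$. In both cases $n/m\ge\nu^{-1}\log T$. Write $v=(v_1^\top,v_2^\top)^\top$ and $q(v)=m|v_1|^2+|v_2|^2$. The constants in the next two steps do not depend on $\nu$.

*Conditional variance.* For $i\in J_t$, the vector $h_{i-1}$ is the sum of an $\mathcal F_{i-1-m}$-measurable term and $\mathcal Au$. Here $u$ stacks $u_{i-m},\dots,u_{i-1}$, and $\mathcal A$ is nonrandom.

Consider a deterministic path of $m$ steps from the zero state to the state $(mv_1,v_2)$. Its last $p-1$ increments are prescribed by $v_2$, and we take the earlier increments to be equal. Along this path,
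$$\sum_j|\Delta y_j|^2\le Mq(v),\qquad \sum_j|y_{j-1}|^2\le Mm^2q(v).$$
By (1.1), the input $u$ that generates the path satisfies
$$|u|^2\le M\sum_j|\Delta y_j|^2+M\sum_j\lambda_j^2|\beta^\top y_{j-1}|^2\le Mq(v).$$
The last step uses $m\lambda_j\le M$ in part (1), which follows from Lemma A.1(1). In part (2), it uses that the path stays in $\ker\beta^\top$.

Since $v^\top\mathcal Au=q(v)$, the Cauchy–Schwarz inequality gives $|\mathcal A^\top v|^2\ge cq(v)$. Hence
$$\operatorname{Var}(v^\top h_{i-1}\mid\mathcal F_{i-1-m})\ge cq(v).$$

*Concentration.* Fourth moments of affine forms in the $\varepsilon_j$ are bounded by a constant times their squared second moments. The Paley–Zygmund inequality therefore gives
$$\Pr\big((v^\top h_{i-1})^2\ge cq(v)\mid\mathcal F_{i-1-m}\big)\ge c .$$
Split $J_t$ into its $m$ residue classes, and apply Azuma's inequality to these events within each class. This gives $\sum_{i\in J_t}(v^\top h_{i-1})^2\ge cnq(v)$, except with probability $me^{-cn/m}\le T^{1-c/\nu}$.

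*Uniformity.* Take a $T^{-6}$-net of the admissible $v$ with $q(v)=1$. It has at most $(3T^6)^{dp}$ points. For $\nu$ small, a union bound over the net and over $t$ leaves a failure probability of at most $1/T$. On the event $\max_t|h_t|\le T^2$, the quadratic form is $2T^5$-Lipschitz on the unit ball, so the bound extends to all admissible $v$. Finally, $m\ge\nu/\{2(\lambda_t+\rho)\}$ in part (1), and $m\ge\nu/(2\rho)$ in part (2). ∎

**Proof of Lemma A.4.** For $M_0$ large, Lemma A.1(1) gives $\ell/2\le\lambda_i\le2\ell$ whenever $|i-t|\le2n$. Lemma A.2 then gives (A.2), with
$$f_\ell(l)=M\big(\sqrt\ell\,e^{-c\ell l}+e^{-cl}\big).$$
We intersect the events below with that of Lemma A.3.

(1). For $i\in J_t$, expand $w_{i-1}$ from date $t-2n$. The initial term is at most $MT^2e^{-c\ell n}\le MT^{2-cM_0}$, which is bounded for $M_0$ large.

Multiply the remaining terms by $\Lambda_t$ and stack them over $i\in J_t$. The result is $\mathcal A\varepsilon$, where $\varepsilon$ stacks the innovations. By (A.2) and Young's convolution inequality, $|\mathcal A|_F^2\le Mn$ and $|\mathcal A|^2\le M/\ell$. Now apply (E1) with $l=2\log T$, use $(\log T)/\ell\le n$, and take a union bound over $t$.

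(2). For $i\in J_t$, write $\Delta y_i=[\Pi_t,\Gamma(\tau_t)]h_{i-1}+e_i+u_i$, where
$$e_i=(\alpha_i-\alpha_t)z_{i-1}+\{\Gamma(\tau_i)-\Gamma(\tau_t)\}\Delta x_{i-1}.$$
By Lemma A.1(1), $|e_i|\le M\sqrt\rho\,|\Lambda_tw_{i-1}|$. Part (1) then gives $\sum_i|e_i|^2\le Mn\rho$.

Let $S=\sum_{i\in J_t}h_{i-1}h_{i-1}^\top$. By Lemma A.3,
$$S\ge cn\operatorname{diag}(I_d/\ell,\ I)\ge I,\qquad \log\det(I+S)\le M\log T .$$
Apply (E2) to each coordinate of $u_i$, with $\delta=T^{-2}$. With probability at least $1-M/T$, all strong dates then satisfy
$$\Big|S^{-1/2}\sum_ih_{i-1}u_i^\top\Big|_F^2\le M\log T\le Mn\rho .$$
Since least squares is an orthogonal projection,
$$\big|[\widehat\Pi_t-\Pi_t,\ \widehat\Gamma_t-\Gamma(\tau_t)]\,S^{1/2}\big|_F^2\le Mn\rho .$$
The lower bound on $S$ gives the claims for $\widehat\Pi_t$ and $\widehat\Gamma_t$.

The same bounds show that the residuals satisfy $n^{-1}\sum_i|\widehat u_i-u_i|^2\le M\rho$. By Bernstein's inequality and the Lipschitz continuity of $\Omega$, with probability at least $1-M/T$,
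$$\max_t\Big|\frac1n\sum_{i\in J_t}u_iu_i^\top-\Omega_t\Big|\le M\Big(\sqrt{\frac{\log T}n}+\frac nT\Big)\le M\sqrt\rho .$$
The Cauchy–Schwarz inequality now gives $|\widehat\Omega_t-\Omega_t|\le M\sqrt\rho$. ∎
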